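# The Hidden Depth of the Naming Game: How Quadratic Reinforcement Delays Consensus

Claude

*Autonomous unpublished manuscript*

## Abstract

The naming game is a standard model of how a population agrees on a word without coordination. Simulations dating from 2006 led to the conjecture that $n$ agents on the complete graph reach consensus after order $n^{3/2}$ interactions. We disprove this conjecture: with high probability, consensus takes at least $n^{7/4}/\mathrm{polylog}(n)$ interactions. Throughout that period, no word exceeds its initial frequency by more than a factor $O(\log^2 n)$. The best previous lower bound we know of is $n^{3/2-o(1)}$. Our starting point is the dynamical depth separation of Gissin, Shalev-Shwartz and Daniely, which suggests that a word grows like a coordinate of a deep model and needs polynomially many generations to leave its initial scale. We establish the delay by showing that each frequency is, up to a small error, an average of its own past.

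## 1 Introduction

Conventions can emerge from pairwise exchanges alone. The minimal naming game of Baronchelli et al. (2006), which simplifies a model of Steels (1995), describes this with one rule. A speaker says a random word from its inventory, inventing one if necessary. A listener who does not know the word learns it. If the listener does know it, both agents forget all their other words.

A basic question is how long agreement takes. Baronchelli et al. (2006; 2008) found that the total memory of $n$ agents reaches order $n^{3/2}$ after order $n^{3/2}$ interactions. Their simulations indicated that consensus arrives on the same scale, and this became the accepted scaling law (Castellano et al., 2009). Rigorous results are few. Lanchier (2014) studied the game with two words. Foxall (2018) proved that the full game needs at least $n^{3/2-o(1)}$ interactions, and that $O(n\log n)$ suffice once two words remain.

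Much more is known about related protocols, such as 3-Majority (Shimizu & Shiraga, 2025) and the rule that adopts the first repeated opinion (d'Amore et al., 2026). There, each agent displays a single opinion. In the naming game an agent passes on any of about $\sqrt n$ stored words, and the time at which it forgets them depends on all of them.

We approach the question through an idea from the theory of deep learning. Gissin et al. (2020) study the dynamics $\dot\sigma=\sigma^{2-2/N}(\sigma^*-\sigma)$ of a model of depth $N$. Their depth separation comes from the time needed to leave a small initialization $\sigma_0$, which is logarithmic in $1/\sigma_0$ for $N=2$ and polynomial for $N\ge3$. Every word in the naming game starts from frequency $1/n$, so it matters which kind of growth a word follows. A success requires two copies of the same word, which points to the deep kind.

We first develop this comparison informally. We then prove that the game stays far from consensus for $n^{7/4-o(1)}$ interactions, which refutes the $n^{3/2}$ law. The depth separation supplies the prediction and the plan of the proof, but the proof itself is self-contained. We do not determine the true exponent.

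## 2 Dynamical Analysis of the Naming Game

### 2.1 Preliminaries

We work in continuous time. Each ordered pair of distinct agents interacts, as speaker and listener, at rate $1/(n-1)$. One unit of time therefore contains about $n$ interactions.

Agent $a$ has an inventory $V_a$, initially empty. A speaker with an empty inventory first adds a new word to it. The speaker utters a uniformly random word $w$ of its inventory. If the listener holds $w$, the interaction is a *success* and both inventories are *reset* to $\{w\}$. Otherwise the listener adds $w$. *Consensus* means that all inventories are the same singleton.

To avoid empty inventories, we give each agent a private provisional word at time $0$, which is deleted if the agent listens before it first speaks. This is the same process, with words indexed by $\{1,\dots,n\}$. Define

$$
m_a=|V_a|,\qquad s_w=\sum_{a:\,w\in V_a}\frac1{m_a},\qquad x_w=\frac{s_w}{n},\qquad h_w=|\{a:w\in V_a\}|,\qquad \nu_w=\frac{h_w}{n}.
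$$

Word $w$ is uttered at rate $s_w$. The *frequencies* $x_w$ form a probability vector, and $x_w(0)=1/n$.

Let $\beta_a(t)$ be the time of the last reset of $a$, or $0$ if there was none. The *age* of $a$ is $A_a=t-\beta_a$. Its inventory consists of the words heard in $(\beta_a,t]$, which are distinct, and at most one further word, its *root*.

Agent $a$ hears words at total rate $1$. It hears $w$ at rate

$$
x_w+\frac{x_w-\mathbf 1[w\in V_a]/m_a}{n-1}\le\frac{s_w}{n-1}. \tag{1}
$$

Successes on $w$ occur at rate

$$
\frac{s_w(h_w-1)}{n-1}. \tag{2}
$$

Counting both of its roles, agent $a$ is reset at rate

$$
r_a=\frac1{n-1}\sum_{w\in V_a}\Big(s_w-\frac1{m_a}+\frac{h_w-1}{m_a}\Big)=\Big\langle \mathbf 1_{V_a},\,x+\frac{\nu}{m_a}\Big\rangle+O(1/n). \tag{3}
$$

### 2.2 The Effective Depth of a Word

This subsection is heuristic and is not used in the proofs.

By the birthday paradox, an agent hears about $\sqrt n$ words between resets. Call this period a generation. If some word had a constant relative advantage per generation, it would grow like a depth-2 coordinate and take over in time $\sqrt n\log n$. That would essentially agree with the conjecture.

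However, an utterance normally places one copy in a random inventory, whichever word is uttered. The exception is a success. A word of frequency $x$ has about $n^{3/2}x$ holders, so an utterance of it succeeds with probability about $\sqrt n\,x$. Up to logarithms, this is its advantage per generation, which gives $\dot x\approx x^2$. This is the early dynamics of the $N\to\infty$ model of Gissin et al. Its doubling time is

$$
\int_{1/n}^{2/n}\frac{dx}{x^2}=\frac n2 .
$$

The difficulty is to exclude a hidden linear term. The holders of one word might be reset less often than other agents because of the *other* words they hold.

## 3 Delayed Consensus

We bound the time at which any word begins to grow, which precedes consensus.

**Definition 1.** For $\sigma\in(1/n,1)$, the *escape time* is $T_\sigma=\inf\{t:\max_w x_w(t)>\sigma\}$.

**Theorem 1.** *There is a constant $C$ such that, for all large $n$ and $\sigma=C\log^2 n/n$,*

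$$
\Pr\big[T_\sigma>n^{3/4}/\log^C n\big]\ge 1-1/n .
$$

*In particular, with probability tending to $1$, consensus takes at least $n^{7/4}/(2\log^C n)$ interactions.*

*Proof sketch (Appendix A has the complete proof).* An inventory is a sample of what was said during its owner's current life. Summing over agents gives

$$
s_w(t)=\int\kappa_t(u)\,s_w(u)\,du+\eta_w(t),
$$

where $\kappa_t$ is a probability density on the recent past. Averaging cannot increase a maximum, so all growth comes from the error $\eta_w$.

Up to logarithms, the quadratic term (2) contributes a relative change of $n^{-1/2}$ per generation, and sampling noise contributes $n^{-1/4}$. The remaining error comes from differences in reset rates between agents of the same age. We bound it first on average over agents, then on average over the words of any one inventory, and finally for each word. After two initial time windows, this contribution is also $n^{-1/4}$. Escape therefore takes at least about $n^{1/4}$ generations. ∎

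The theorem is consistent with the simulation data. Even at $n=10^6$, the factor $n^{1/4}$ is smaller than $\log^2 n$.

## 4 Memory and Success During the Delay

The proof also shows that memory stays at its predicted scale for polynomially many generations.

**Theorem 2.** *With probability at least $1-1/n$, the following hold at all times $\sqrt n\le t\le n^{3/4}/\log^C n$:*

1. *At least $n/(C\log^2 n)$ words are in use.*
2. *The total memory $\sum_a m_a$ is within a polylogarithmic factor of $n^{3/2}$.*
3. *The next interaction succeeds with probability at most $n^{-1/2}\,\mathrm{polylog}(n)$.*

*Proof.* On the event constructed in Appendix A, Lemma 1 below applies throughout this range. No word is provisional by time $\sqrt n$, so the first claim follows from $\sum_wx_w=1$. Lemma 1(a) gives the upper bound on memory. The lower bound follows from Lemma 1(c) and $\sum_am_a\ge n^2/\sum_a m_a^{-1}$. The success probability is $\sum_wx_w(h_w-1)/(n-1)$, which Lemma 1(b) bounds. ∎

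## 5 Conclusion

The naming game on the complete graph does not reach consensus in order $n^{3/2}$ interactions. That is the scale on which inventories turn over, and polynomially many turnovers pass before any word grows.

The comparison with deep models suggests that the true answer is $n^{2-o(1)}$ interactions. We prove neither this nor an upper bound. Our argument stops at $7/4$ because it adds the errors of successive generations in absolute value.

## A Proof of Theorem 1

**Theorem.** *For a constant $C$ and all large $n$, with probability at least $1-1/n$, we have $s_w(t)\le C\log^2n$ for every word $w$ and every $t\le n^{3/4}/\log^Cn$.*

We stop the process when a word becomes too frequent or an agent too old, and then show that neither happens in the stated time.

### A.1 Conventions

Set

$$
\ell=\log n,\qquad K=\ell^3,\qquad W=\lceil \ell\sqrt n\rceil,\qquad \rho=n^{1/4}.
$$

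Let $\tau$ be the first time that some $s_w>K$ or some $A_a\ge W-1$, capped at $n$. An interaction raises $s_w$ by at most $2$, so $s_w\le K+2$ and $A_a\le W-1$ on $[0,\tau]$. Times lie in $[0,\tau]$ unless stated otherwise. The *windows* are $J_k=(kW,(k+1)W]\cap(0,\tau]$, which are empty for $k<0$.

The letter $C$ denotes absolute constants. We write $X\lesssim Y$, or $X=\tilde O(Y)$, for $|X|\le \ell^CY$.

Let $Z$ be a sum over interactions of bounded jumps, whose possible values and rates are predictable. Then

$$
\exp\Big(Z_t-\int_0^t\sum \text{rate}\cdot(e^{\text{jump}}-1)\Big) \tag{4}
$$

is a martingale, so it ever exceeds $e^y$ with probability at most $e^{-y}$.

Suppose the jumps are at most $2$ in absolute value. Let $M$ be $Z$ minus its compensator, with predictable variation $\langle M\rangle$. Apply (4) to $\pm2^{-i}Z$ for $1\le i\le2\ell$, using $e^y\le1+y+y^2$ for $|y|\le1$. This gives a bound of Freedman's (1975) type: with probability at least $1-n^{-10}$,

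$$
|M_t|\le C\big(\sqrt{\ell\langle M\rangle_t}+\ell\big)\quad\text{for all }t\le n. \tag{5}
$$

If the jumps are nonnegative, it follows that $Z$ and its compensator are each at most $C$ times the other, plus $C\ell$.

We apply (5) to at most $n^5$ processes, indexed by words, agents, windows and integer starting times, and stopped at $\tau$ where needed. We assume that all these bounds hold, together with the further events in Lemmas 1(e) and 2. The total failure probability is below $1/n$, and the rest of the argument is deterministic.

For an interval $I$, let $D_a(I)\in\mathbb R^n$ be the vector counting the words heard by $a$ in $I$, minus $\int_Ix(u)\,du$. Write $D_a=D_a((\beta_a,t])$. Then

$$
\mathbf 1_{V_a}=D_a+\int_{\beta_a}^tx(u)\,du+\mathbf 1_{\text{root of }a},\qquad |D_{a,w}|\le\mathbf 1[w\in V_a]+\frac{(K+2)A_a}{n}. \tag{6}
$$

Also $|D_{a,w}|\le1$ and $\|D_a\|_1\le m_a+A_a$.

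### A.2 Crude Bounds

**Lemma 1.** *The following hold for all times, agents, words and intervals $I\subseteq[0,\tau]$.*

*(a) $|m_a-A_a|\le C(\sqrt{\ell A_a}+\ell)$. Hence $m_a\lesssim1+A_a\lesssim m_a\lesssim\sqrt n$ and $|m_a-A_a|\lesssim\sqrt{m_a}$.*

*(b) $h_w\lesssim\sqrt n$ and $r_a\lesssim n^{-1/2}$. The interval $I$ contains $\tilde O(1+|I|)$ utterances of $w$, $\tilde O(1+|I|/\sqrt n)$ successes on $w$, and $\tilde O((1+|I|)\sqrt n)$ resets in total.*

*(c) $\sum_{a:\beta_a>0}1/m_a\lesssim\sqrt n$ and $\sum_a1/m_a\lesssim\sqrt n+n/(1+t)$.*

*(d) Let $|I|\lesssim\sqrt n$, and let $S_a$ be the set of words held by $a$ at some time in $I$. Then $|S_a|\lesssim\sqrt n$, each word lies in $\tilde O(\sqrt n)$ of these sets, and $|S_a\cap S_b|\lesssim1$ for $a\ne b$.*

*(e) $\sum_a\langle D_a,z\rangle^2/m_a\lesssim n\|z\|_\infty^2$ simultaneously for all $z\in\mathbb R^n$.*

*Proof.* (a) The hearing times of $a$ form a Poisson process of rate $1$, and $m_a$ is within $1$ of the number of hearings since $\beta_a$. Apply (5), rounding $\beta_a$ to an integer.

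(b) Word $w$ is uttered at rate at most $K+2$, which bounds its utterances. Every holder of $w$, except possibly its inventor, took part in an utterance of $w$ during $[t-W,t]$. Hence $h_w\lesssim\sqrt n$. The other claims follow from (2), (3) and (5).

(c) By (b), for each integer $i$ there are $\tilde O(\sqrt n)$ agents with $\beta_a>0$ and $A_a\in[i,i+1)$. Sum over $i$ using (a). The other agents have age $t$.

(d) Extend $I$ backwards by $W$ and round down to a nonnegative integer starting time, obtaining $I^+$. Apart from the root at the start of $I$, every word of $S_a$ was heard by $a$ in $I^+$. With (b), this gives the first two claims. Now count the times in $I^+$ at which one of $a,b$ hears a word that the other has already heard in $I^+$. By (1) this count has rate $\tilde O(n^{-1/2})$, so it is $\tilde O(1)$.

(e) Fix $z\in\{\pm1\}^n$, numbers $\theta_a\in[-1,1]\cap n^{-1}\mathbb Z$, and intervals $I_a\subseteq[0,n]$ with integer endpoints. There are at most $e^{Cn\ell}$ choices. Apply (4) with a jump $\theta_az_w$ whenever $a$ hears $w$ in $I_a$. By (1), the hearing rates of an agent differ from $x$ by at most $2/(n-1)$ in $\ell_1$ norm. So with probability at least $1-e^{-n}$, every choice satisfies

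$$
\sum_a\theta_a\langle D_a(I_a),z\rangle\le\sum_a\theta_a^2|I_a|+Cn\ell .
$$

By linearity this extends to $z\in[-1,1]^n$. It extends to all intervals and all $\theta_a\in[-1,1]$, since rounding costs $O(\ell)$ per agent. Take $I_a=(\beta_a,t]$ and $\theta_a=\langle D_a,z\rangle/(2m_a+2A_a)$. This gives $\sum_a\langle D_a,z\rangle^2/(m_a+A_a)\le Cn\ell$, and (a) finishes the proof. ∎

Put $t_0=\sqrt n/\ell^{C_0}$. The constant $C_0$ is chosen large enough for (7) and property (K) below. Both requirements depend only on the constants in Lemma 1(a)–(c).

### A.3 Short Times

**Lemma 2.** *We have $\tau>t_0$ and $s_w\le C\ell^2$ on $[0,t_0]$. If $u\in n^{-3}\mathbb Z$ and $t_0/2\le u\le t\le u+t_0$, then $s_w(t)\le C(s_w(u)+\ell)$.*

*Proof.* For $0<\lambda\le1/2$, we bound $\Psi=\sum\text{rate}\cdot(e^{\lambda\cdot\text{jump}}-1)$ over the jumps of $s_w$. Let $H_b$ be the number of hearings of $b$ since $\beta_b$.

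A failed utterance of $w$ to $b$ adds at most $1/(1+H_b)$. These events contribute at most

$$
\frac{\lambda s_w}{n-1}\sum_b\psi(H_b),\qquad \psi(i)=\frac1{1+i}+\frac1{(1+i)^2}.
$$

Agents with $\beta_b>0$ contribute $\tilde O(\sqrt n)$ to the sum, by Lemma 1(c). The others contribute at most $\sum_b\psi(P_b(t))$, where the total hearing counts $P_b$ are independent Poisson processes. We have $\mathbb E\psi(P_b(t))\le\min(2,1/t+2/t^2)$. Hoeffding's inequality on the grid $n^{-1}\mathbb Z$, and monotonicity between grid points, show that $\sum_b\psi(P_b(t))$ exceeds its mean by at most $\tilde O(\sqrt n)$ for all $t\le n$, with probability at least $1-n^{-10}$.

Successes on $w$ contribute $\tilde O(\lambda s_wn^{-1/2})$, by (2).

A holder $a$ of $w$ hears other words at rate at least $1-s_w/(n-1)$. Each such event lowers $s_w$ by at least $y=1/(m_a(m_a+1))$, and

$$
e^{-\lambda y}-1\le-\frac{\lambda y}{1+y}\le-\frac{\lambda}{m_a(m_a+2)}.
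$$

No other event raises $s_w$. Using Lemma 1(a) and $A_a\le t$, we obtain

$$
\Psi\le\lambda s_w\alpha(t),\qquad \alpha(t)=\min\Big(2,\frac1t+\frac2{t^2}\Big)-\frac1{t+C(\sqrt{t\ell}+\ell)}+\frac1{t_0}\ge0. \tag{7}
$$

Apply (4) from time $u$ to $\int\lambda\,ds_w$, with $\lambda(t)=\frac12\exp(-\int_u^t\alpha)$. A union bound over $w$ and $u\in n^{-3}\mathbb Z\cap[0,n]$ shows that, with probability at least $1-n^{-4}$,

$$
s_w(t)\le e^{\int_u^t\alpha}\,(s_w(u)+20\ell)\qquad(u\le t\le\tau).
$$

Finally, $\int_0^{t_0}\alpha\le\log\ell+C$, and $\int_u^{u+t_0}\alpha\le C$ for $u\ge t_0/2$. Since $s_w(0)=1$, $C\ell^2<K$ and $t_0<W-1$, the claims follow. ∎

### A.4 The Averaging Equation

Group the agents into *cohorts* by $j(a)=\lfloor\beta_a\rfloor$, so that $t-j(a)\le W$. For $\max(0,t-W)\le j\le t$, define a weight and a cohort reset rate:

$$
\omega_j=\frac1{t-j+\rho},\qquad \bar r_j(t)=\int_j^t\Big\langle x(u),\,x(t)+\frac{\nu(t)}{1+t-j}\Big\rangle du\ \ge0 .
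$$

For a sequence $\phi$, let $\|\phi\|_{BV}$ be its supremum norm plus its total variation. The derivative of $\bar r_j$ in $j$ is $\tilde O(1/n+n^{-1/2}/(1+t-j))$, so

$$
\|\bar r_\cdot(t)\|_{BV}\lesssim n^{-1/2}. \tag{8}
$$

We measure departures from the cohort rates by

$$
\epsilon_a=r_a-\bar r_{j(a)},\qquad e_w=\sum_a|D_{a,w}|\,|\epsilon_a|,\qquad E_w(k)=\rho+\int_{J_k}e_w .
$$

On the interval $(\max(0,t-W),t]$, define

$$
\kappa_t(u)=\frac1n\sum_a\omega_{j(a)}\mathbf 1[u>\beta_a]+\frac{\mu_t}{\min(t,W)},\qquad \mu_t=1-\frac1n\sum_a\omega_{j(a)}A_a\ge0,
$$

and set $\kappa_t=0$ elsewhere. Lemma 1(c) gives the following property.

**(K)** On its interval, $\kappa_t$ is a nondecreasing probability density whose oscillation is at most $1/t_0$.

**Lemma 3.** *Let $\eta_w(t)=s_w(t)-\int\kappa_ts_w$. For every $k$,*

$$
\int_{J_k}|\eta_w|+\sup_{t\in J_k}\Big|\sum_aD_{a,w}\Big|\lesssim E_w(k-1)+E_w(k).
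$$

*Proof.* Let $H_{a,w}$ indicate that $a$ heard $w$ in $(\beta_a,t]$. By (6),

$$
|\eta_w|\le\sum_{a\text{ with root }w}\frac1{m_a}+(K+2)\mu_t+\sum_aH_{a,w}\Big|\frac1{m_a}-\omega_{j(a)}\Big|+\Big|\sum_a\omega_{j(a)}D_{a,w}\Big|. \tag{9}
$$

*The first three terms.* There are $\tilde O(1)$ successes on $w$ in $J_{k-1}\cup J_k$. Each resulting root, and the initial one, contributes $\tilde O(1)$ to the integral of the first term.

For the second term, $\mu_t\le\frac{\rho+1}{n}\sum_a(1+A_a)^{-1}$. By Lemma 1(c), its integral over a window is $\tilde O(\rho)$.

For the third term, Lemma 1(a) gives

$$
|1/m_a-\omega_{j(a)}|\lesssim\frac{\rho}{(A_a+\rho)(1+A_a)}.
$$

A copy of $w$ heard at age $A$ therefore contributes $\tilde O(\rho/(A+\rho))$ to the integral. The sum of $\rho/(A+\rho)$ over the hearings of $w$ in $J_{k-1}\cup J_k$ has compensator $\tilde O(\rho)$, by (1) and Lemma 1(c). So it is $\tilde O(\rho)$.

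*The last term.* Put $G_j=\sum_{j(a)=j}D_{a,w}$. The quantity $D_{a,w}$ rises by $1$ at rate $\mathbf 1[w\notin V_a]s_w/(n-1)$, falls continuously at speed $x_w$, and is set to $0$ at rate $r_a$. Hence

$$
dG_j=-\bar r_jG_j\,dt+q_j\,dt+dM_j,\qquad \sum_j|q_j|\le e_w+\frac{s_w}{n-1}+\frac{s_wh_w}{n}\le e_w+\tilde O(n^{-1/2}).
$$

Here $M_j$ is the compensated sum of the jumps of $G_j$, and both vanish up to time $j$. Let $P_j(u)=\exp(-\int_u^t\bar r_j)$. Solving the equation and integrating by parts along each path gives

$$
G_j(t)=M_j(t)-\int_j^t\bar r_j(u)P_j(u)M_j(u)\,du+\int_j^tP_j(u)q_j(u)\,du. \tag{10}
$$

Consider $\bar M_i=\sum_{j\ge i}M_j$, for $i\ge1$ and times $u\in[i,i+W]$. Its jumps are at most $2$. By Lemma 1(b), there are $\tilde O((1+u-i)\sqrt n)$ agents with $\beta_a\ge i$, and their values $|D_{a,w}|$ sum to $\tilde O(1+u-i)$. Thus $\langle\bar M_i\rangle$ grows at rate at most

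$$
\sum_{a:\,\beta_a\ge i}\Big(\frac{s_w}{n-1}+2r_aD_{a,w}^2\Big)\lesssim\frac{1+u-i}{\sqrt n}.
$$

By (5), $|\bar M_i(u)|\lesssim1+(u-i)/\rho$. In particular, for $u\le t\le i+W$, we have $|\bar M_i(u)|\lesssim\rho$ and $\omega_i|\bar M_i(u)|\lesssim1/\rho$.

Now sum by parts over $\max(1,t-W)\le j\le u$, using $\omega_j-\omega_{j-1}=\omega_j\omega_{j-1}$ and $\sum_j\omega_j\lesssim1$. For every sequence $\phi$,

$$
\Big|\sum_j\omega_j\phi_jM_j(u)\Big|\lesssim\frac{\|\phi\|_{BV}}{\rho},\qquad\Big|\sum_j\phi_jM_j(u)\Big|\lesssim\rho\|\phi\|_{BV}. \tag{11}
$$

These bounds hold along each path, so $\phi$ may depend on the future.

Cohort $0$ is present only if $t\le W$. In that range $\langle\bar M_0\rangle$ grows at rate $\tilde O(1)$, so $|M_0(u)|=|\bar M_0(u)-\bar M_1(u)|\lesssim\sqrt{1+u}$.

Apply (11) to (10), with $\phi_j=1$ and with $\phi_j=\bar r_j(u)P_j(u)$. By (8), the second sequence has norm $\tilde O(n^{-1/2})$, and it is integrated over a time of at most $W$. We obtain

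$$
\Big|\sum_j\omega_jG_j(t)\Big|\lesssim\frac1\rho+\frac1{\sqrt{1+t}}+\int_{(t-W)_+}^t\frac{e_w(u)+n^{-1/2}}{t-u+\rho}\,du,
$$

$$
\Big|\sum_jG_j(t)\Big|\lesssim\rho+\int_{(t-W)_+}^te_w .
$$

Integrating the first bound over $J_k$ controls the last term of (9). The second bound is the remaining claim. ∎

### A.5 Solutions of the Averaging Equation

The next lemma combines a maximum principle with a contraction argument of Doeblin's type. It uses only (K). Write $J_k^*=J_{k-2}\cup J_{k-1}\cup J_k$.

**Lemma 4.** *Let $f:[0,\tau]\to[0,K+2]$ be measurable, $\eta(t)=f(t)-\int\kappa_tf$, and $\eta_k=\int_{J_k}|\eta|$. There are a function $g$ and an integer $Q\lesssim1$, with $Q$ independent of $f$, such that for every nonempty $J_k$:*

*(i) $\int_{J_k}|f-g|\le15\eta_k$.*

*(ii) $g\le\sup_{[0,t_0]}f+\tilde O\big(n^{-1/2}\sum_{i\le k}\eta_i\big)$ on $J_k$.*

*(iii) $\int_{J_k^*}|f-c|\lesssim1+\sum_{i=k-Q}^k\eta_i$ for some number $c$.*

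*Proof.* Let $\bar f(t)$ be the mean of $f$ on $[0,t]$, and let $d=f-\bar f$. Since $\bar f'=d/t$, Fubini's theorem gives

$$
\int_0^t|f(u)-\bar f(t)|\,du\le2\int_0^t|d|.
$$

For $t\le t_0$, (K) gives $|\kappa_t-1/t|\le1/t_0$, and so $|d(t)|\le|\eta(t)|+\frac2{t_0}\int_0^t|d|$. By Grönwall's inequality, $\int_0^{t_0}|d|\le e^2\int_0^{t_0}|\eta|$.

Set $g=\bar f(t_0)$ on $[0,t_0]$ and $g(t)=\int\kappa_tf$ afterwards. Then (i) holds, because $2e^2<15$. For $t>t_0$ we have $\kappa_t\le2/t_0$, so for such $t\in J_k$,

$$
\Big|g(t)-\int\kappa_tg\Big|\le\zeta_k:=\frac{30(\eta_{k-1}+\eta_k)}{t_0}.
$$

*Maximum principle.* Let $\Delta=t_0/8$ and $u\ge\max(t_0,kW)$. Suppose that $\int_0^u\kappa_t(g-q)\le0$ for all $t>u$ in $J_k$. Let $y_i$ be the supremum of $(g-q)_+$ on $(u,u+i\Delta]\cap J_k$, with $y_0=0$. An interval of length $\Delta$ has $\kappa_t$-mass at most $1/4$. Therefore

$$
y_i\le\zeta_k+y_{i-1}+\tfrac14(y_i-y_{i-1}),
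$$

which gives $y_i\le2i\zeta_k$. Since $W/\Delta\lesssim1$, we get $g\le q+\tilde O(\zeta_k)$ on the rest of $J_k$. The same argument applies to lower bounds. Using it at $u=t_0,W,2W,\dots$ proves (ii).

*Contraction.* Let $o_k$ be the oscillation of $g$ on $J_k$. The maximum principle gives $o_0\lesssim\zeta_0$. For $k\ge1$, let $u=kW$, and let $p$ and $q$ be the infimum and supremum of $g$ on $J_{k-1}$. By symmetry, assume that $g\le(p+q)/2$ on at least half of $(u-\Delta,u]$.

At least half the mass of $\kappa_t$ lies before $t-2\Delta$. By monotonicity, $\kappa_t\ge1/(2W)$ on $(t-2\Delta,t]$. Hence

$$
g\le q+2\zeta_k-\frac{\Delta}{8W}(q-p)\quad\text{on }(u,u+\Delta].
$$

For later $t$, monotonicity shows that $(u,u+\Delta]$ carries at least a fraction $\Delta/W$ of the mass that $\kappa_t$ gives to $(0,u+\Delta]$. The maximum principle thus applies from $u+\Delta$, with level $q+2\zeta_k-\frac{\Delta^2}{8W^2}(q-p)$. Also $g\ge p-\tilde O(\zeta_k)$ on $J_k$. Together,

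$$
o_k\le\Big(1-\frac{\Delta^2}{8W^2}\Big)o_{k-1}+\tilde O(\zeta_k).
$$

Take $Q=\lceil16\ell W^2/\Delta^2\rceil+3$. Iterate this recursion up to window $k-2$, using $o_i\le K+2$, and apply the maximum principle to the last two windows. The oscillation of $g$ on $J_k^*$ is then $\tilde O(n^{-1}+n^{-1/2}\sum_{i=k-Q}^k\eta_i)$. With (i), this proves (iii). ∎

### A.6 Reset Rates

Let $L_k=n^{1/8}$ for $k\in\{0,1\}$, and $L_k=1$ for $k\ge2$.

**Lemma 5.** *For every word and every $k\ge0$, $E_w(k)\lesssim L_k\rho$. For every agent and every interval $I\subseteq J_k$,*

$$
\int_Ir_a\ge\int_I\frac{A_a}n-\tilde O(n^{-1/8}).
$$

*Proof.* **Averaging over agents.** Substitute (6) into (3). Dropping the root and rounding $\beta_a$ cost $\tilde O(n^{-1/2}/m_a)$. Replacing $m_a$ by $1+t-j(a)$ in the integral term costs $\tilde O((nm_a)^{-1/2})$, by Lemma 1(a). Thus

$$
|\epsilon_a|\le|\langle D_a,x\rangle|+\frac{|\langle D_a,\nu\rangle|}{m_a}+\tilde O\big((nm_a)^{-1/2}\big). \tag{12}
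$$

We have $\|x\|_\infty\lesssim1/n$ and $\|\nu\|_\infty\lesssim n^{-1/2}$. Lemma 1(e) and Cauchy–Schwarz give

$$
\sum_a|\epsilon_a|\lesssim\Big(\frac1n\sum_am_a\Big)^{1/2}+\Big(\sum_a\frac1{m_a}\Big)^{1/2}\lesssim\rho+\sqrt{\frac n{1+t}}.
$$

So for every window,

$$
\int_{J_i}\sum_a|\epsilon_a|\lesssim n^{3/4}. \tag{13}
$$

**Averaging over one inventory.** Fix a nonempty $J_k$ and put $\Theta_w=\sum_{i=k-Q-1}^kE_w(i)$. Define $S_a$ as in Lemma 1(d), for the union of these windows. Let $d_{a,w}=\mathbf 1[w\in S_a]+n^{-1/2}$. By (6), $|D_{a,w}|\lesssim d_{a,w}$ throughout these windows.

For $b\ne a$, Lemma 1(d) gives $\sum_{w\in S_a}|D_{b,w}|\lesssim1$. For $b=a$ we use $\|D_a\|_1|\epsilon_a|\lesssim1$. Hence

$$
\sum_{w\in S_a}e_w\lesssim1+\sum_b|\epsilon_b|,\qquad\sum_we_w\lesssim\sqrt n\sum_b|\epsilon_b|.
$$

By (13),

$$
\sum_w\Theta_w\lesssim n^{5/4},\qquad \sum_wd_{a,w}\Theta_w\lesssim n^{3/4}\quad\text{for every }a. \tag{14}
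$$

**One agent.** Let $\xi$ be the mean of $x$ over a reference interval $R$. We take $R=J_{k-2}$ if $k\ge2$, and $R=(0,\lceil n^{3/8}\rceil]$ otherwise.

Lemmas 3 and 4(iii) place $s_w$ within $\tilde O(\Theta_w)$ of a constant in $L^1(J_k^*)$. Replacing that constant by the mean over $R$ loses a factor of at most $1+3W/|R|\lesssim L_k$. So

$$
\int_{J_k^*}|x_w-\xi_w|\lesssim\frac{L_k\Theta_w}n. \tag{15}
$$

Let $\bar A\le W$ be the mean age. Sum (6) over agents, and use Lemma 3, (15), and the fact that $\tilde O(1)$ agents have root $w$. This gives

$$
|\nu_w(t)-\bar A(t)\xi_w|\lesssim\frac{L_k\Theta_w}n\qquad(t\in J_k). \tag{16}
$$

The vector $\xi$ is known at the end of $R$. From any integer time thereafter, we may apply (5) to the process that jumps by $n\xi_w/(K+2)$ when $a$ hears $w$. If $k\ge2$, then $\beta_a(t)$ is after the end of $R$ for all $t\in J_k$. If $k\le1$, the part of $D_a$ accumulated in $R$ has $\ell_1$ norm $O(n^{3/8})$. In both cases,

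$$
|\langle D_a,\xi\rangle|\lesssim L_k\rho/n\qquad(t\in J_k).
$$

Combining this with (14), (15) and (16) gives, for every agent,

$$
\int_{J_k}|\langle D_a,x\rangle|\lesssim\frac{L_k}\rho,\qquad\sup_{J_k}|\langle D_a,\nu\rangle|\lesssim\frac{L_k}\rho. \tag{17}
$$

**One word.** Since $(nm_a)^{-1/2}\lesssim1/(\rho m_a)$, equations (12) and (17) give, on $J_k$,

$$
e_w\lesssim\sum_ad_{a,w}|\langle D_a,x\rangle|+\frac{L_k}{\rho}\sum_a\frac{|D_{a,w}|}{m_a}.
$$

We have $\sum_ad_{a,w}\lesssim\sqrt n$ by Lemma 1(d), and $\sum_a|D_{a,w}|/m_a\lesssim1$ by (6). Integrating and using (17) yields $E_w(k)\lesssim L_k\sqrt n/\rho=L_k\rho$.

**The lower bound on $r_a$.** By (3) and (6),

$$
r_a(t)\ge\int_{\beta_a}^t\langle x(u),x(t)\rangle\,du-|\langle D_a,x(t)\rangle|-O(1/n).
$$

As $x(t)$ is a probability vector on $n$ words, $\|x(t)\|_2^2\ge1/n$. Therefore

$$
\langle x(u),x(t)\rangle\ge\frac1n-\frac{K+2}n\big(\|x(u)-\xi\|_1+\|x(t)-\xi\|_1\big).
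$$

By (14) and (15), $\int_{J_k^*}\|x-\xi\|_1\lesssim L_k\rho$. Together with (17), this shows that all the error terms integrate over $J_k$ to $\tilde O(L_k/\rho)$, which is $\tilde O(n^{-1/8})$. ∎

### A.7 Summary

Let $T=n^{3/4}/\ell^{C_1}$, where $C_1$ is large compared with all the preceding constants.

*No agent becomes too old.* Suppose some agent reaches age $W-1$ at time $\tau$. Its current life meets at most two windows. By Lemma 5, its integrated reset rate over this life is at least

$$
\frac{(W-1)^2}{2n}-o(1)\ge\frac{\ell^2}3.
$$

It was not reset during this period, so (5) bounds the same integral by $C\ell$. This is a contradiction.

*No word becomes too frequent.* Apply Lemma 4 to $f=s_w$. By Lemmas 3 and 5, each $\eta_k\lesssim n^{3/8}$, and

$$
n^{-1/2}\sum_{k\le T/W}\eta_k\lesssim n^{-1/8}+Tn^{-3/4}.
$$

By Lemma 2 and the choice of $C_1$, we get $g\le C\ell^2+1$ up to time $\min(\tau,T)$.

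Let $t_0<t\le\min(\tau,T)$. The integral of $|s_w-g|$ over $(t-t_0/2,t]$ is $\tilde O(n^{3/8})=o(t_0)$. So $s_w\le C\ell^2+2$ on a subset of that interval of measure at least $1$. By (5) there are at most $2n^2$ interactions before time $n$, so this subset contains a point of $n^{-3}\mathbb Z$. Lemma 2 then gives $s_w(t)\le C'\ell^2<K$, for an absolute constant $C'$.

Neither stopping condition is met by time $T$. Hence $\tau>T$, and $s_w(t)\le C'\ell^2$ for every word $w$ and every $t\le T$. Finally, the number of interactions by time $T$ is Poisson with mean $nT$, so it exceeds $nT/2$ with probability tending to $1$. ∎
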